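# On the admissible nonmonotonicity in the second order Armijo line search for the modified Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou [J. Comput. Appl. Math., 239 (2013)] globalized the modified Levenberg-Marquardt method by a search along a parabola, in which the squared residual may grow by a factor $1+\epsilon_k$ with $\sum\epsilon_k<\infty$. We ask how large $\epsilon_k$ may be, and how large it should be. For bounded Lipschitz continuous Jacobians we find an explicit $\epsilon_*>0$ such that $\limsup\epsilon_k<\epsilon_*$ implies $J_k^TF_k\to0$. On analytic systems the iterates then converge whenever they have an accumulation point, without any error bound. Apart from a borderline case, $\epsilon_*$ cannot be increased. Below this threshold, the worst case of $\min_{k<N}\|J_k^TF_k\|^2$ has the exact order $(\sqrt N+\sum_{k<N}\sqrt{\epsilon_k})^{-1}$. Hence every summable sequence gives worst-case complexity of order $\delta^{-4}$ for accuracy $\delta$, while a simple nonsummable choice gives $O(\delta^{-2})$. Finally, if the residual term is deleted from the line search and the backtracking factor is at most $1/2$, the iterates can circle forever on a quartic system, even for $\epsilon_k=(k+1)^{-2}$.

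**Keywords.** Nonlinear equations, nonmonotone line search, convergence of iterates, worst-case complexity.

**AMS subject classification.** 65K05, 65H10, 90C30.

## 1 Introduction

We consider the equation $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$. Norms are Euclidean, and we write $F_k=F(x_k)$ and $J_k=J(x_k)$. The existence of a solution is not assumed.

The modified Levenberg-Marquardt (MLM) method of Fan [4] uses each Jacobian for two Levenberg-Marquardt (LM) steps, and converges cubically under a local error bound. The sum of the two steps need not be a descent direction. Zhou [17] therefore searched along a parabola, with an acceptance test derived from that of Li and Fukushima [8].

**Algorithm 1.1** (Zhou [17]).

> **Step 1.** Fix $x_0$, constants $\mu,\sigma_1,\sigma_2,\sigma_3>0$ and $r,\rho\in(0,1)$, and positive numbers $\epsilon_k$. Put $k=0$.
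>
> **Step 2.** Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu\|F_k\|$, $M_k=J_k^TJ_k+\lambda_kI$ and
> $$d_k=-M_k^{-1}J_k^TF_k,\qquad y_k=x_k+d_k,\qquad \hat d_k=-M_k^{-1}J_k^TF(y_k).\tag{1.1}$$
>
> **Step 3.** Put $\alpha_k=1$ and skip Step 4 if
> $$\|F(y_k+\hat d_k)\|\le\rho\|F_k\|.\tag{1.2}$$
>
> **Step 4.** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ for which
> $$\|F(x_k+\alpha d_k+\alpha^2\hat d_k)\|^2\le(1+\epsilon_k)\|F_k\|^2-\alpha^2\big(\sigma_1\|d_k\|^2+\sigma_2\|\hat d_k\|^2+\sigma_3\|F_k\|^2\big).\tag{1.3}$$
>
> **Step 5.** Put $x_{k+1}=x_k+\alpha_kd_k+\alpha_k^2\hat d_k$, increase $k$ and return to Step 2.

In [17] it is assumed that $\sum\epsilon_k<\infty$, and the global result is $\liminf\|J_k^TF_k\|=0$. Convergence of $\{x_k\}$ is a hypothesis of the local analysis.

The general theory of nonmonotone methods suggests that $\epsilon_k$ should decay quickly. For the Armijo rule with an additive relaxation $\epsilon_k$, the analysis of Grapiglia and Sachs [6] bounds the smallest squared gradient norm after $N$ iterations by $O((1+\sum_{k<N}\epsilon_k)/N)$. For summable sequences this gives the complexity $O(\delta^{-2})$, which is also known for several LM methods [2, 10, 15]. Grapiglia and Chorobura [5] treat derivative-free searches related to (1.3), again with summable relaxations.

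Iterates of monotone descent methods on analytic functions converge if they have an accumulation point, by Absil, Mahony and Andrews [1]. There are extensions to nonmonotone rules based on maxima or averages of earlier values [11, 12]. For additive relaxations, the closest results we know are those of Sun, Jiang, Cheng and Zhu [14] and of Qiu, Ma, Li and Milzarek [13]. Both require more than summability. When the step sizes are bounded away from zero, they cover $\epsilon_k=k^{-p}$ only for $p>2$.

We ask whether summability is the right condition for (1.3). It turns out to be unnecessary for convergence, and to give the worst possible order of complexity. The reason is the *residual term* $\sigma_3\alpha^2\|F_k\|^2$. Suppose that $J$ is bounded and has Lipschitz constant $L$, in the sense of Assumption 2.1. We prove the following.

(i) For $\alpha\le1$, the residual decreases along the parabola whenever $\alpha+\alpha^2<2\mu/L$. This bound is exact.

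(ii) Let $\alpha_*$ be the smallest trial step outside that range, and let $\epsilon_*=\sigma_3\alpha_*^2$. If $\limsup\epsilon_k<\epsilon_*$, the method is eventually monotone and $J_k^TF_k\to0$. If moreover $F$ is analytic and $\{x_k\}$ has an accumulation point, then $\{x_k\}$ converges. The threshold is sharp, except possibly when $\alpha_*+\alpha_*^2=2\mu/L$.

(iii) Below the threshold, the worst case of $\min_{k<N}\|J_k^TF_k\|^2$ has order $(\sqrt N+\sum_{k<N}\sqrt{\epsilon_k})^{-1}$. In contrast with the bound of [6], it improves when $\epsilon_k$ decays more slowly.

(iv) For $\sigma_3=0$ and $r\le1/2$, bounded iterates can diverge on a polynomial system for every $\epsilon_k=(k+1)^{-p}$ with $0<p\le2$.

These four statements are proved in Sections 2, 3, 4 and 5, respectively.

## 2 Descent along the search curve

In the convergence results we suppose that the algorithm does not stop. Put
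$$\psi_k=\|F_k\|,\qquad g_k=J_k^TF_k,\qquad \Delta_k=g_k^TM_k^{-1}g_k=\|J_kd_k\|^2+\lambda_k\|d_k\|^2 .$$
The letters $c$ and $C$ denote positive constants, independent of $k$, whose values may change. We omit the index $k$ when discussing a single iteration.

**Assumption 2.1.** The Jacobian is Lipschitz continuous with constant $L>0$ on a convex set containing all the points $x_k$, $y_k$ and $y_k+\hat d_k$. Moreover, $\|J_k\|\le L_0$ for all $k$.

This convex set contains all trial points, because $\alpha d+\alpha^2\hat d=(\alpha-\alpha^2)d+\alpha^2(d+\hat d)$.

**Lemma 2.1.** *Let Assumption 2.1 hold and put $R=F(y)-F-Jd$. Then*
$$\Delta\le\psi^2,\qquad \|d\|\le\tfrac12\sqrt{\psi/\mu},\qquad \|R\|\le\frac{L}{2\mu}\|Jd\|,\tag{2.1}$$
$$\hat d=\lambda M^{-1}d-M^{-1}J^TR,\qquad \|\hat d\|\le\Big(1+\frac L{8\mu}\Big)\|d\|.\tag{2.2}$$

*Proof.* The singular value decomposition of $J$ gives $\|JM^{-1}J^T\|\le1$ and $\|M^{-1}J^T\|\le1/(2\sqrt\lambda)$. These imply the first two inequalities. Next,
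$$\mu\psi\|d\|^2\le\Delta=-F^TJd\le\psi\|Jd\|,$$
and the third follows from $\|R\|\le\frac L2\|d\|^2$.

By (1.1), $M\hat d=-J^T(F+Jd+R)=\lambda d-J^TR$. Finally,
$$\|M^{-1}J^TR\|\le \frac{L\|d\|^2}{4\sqrt\lambda}\le\frac L{8\mu}\|d\|. \qquad\square$$

**Remark 2.1.** Assumption 2.1 holds automatically if $F\in C^2$ and $\{x_k\}$ is bounded. Indeed, the bound on $\|d\|$ uses no Lipschitz constant, so $\{y_k\}$ is bounded. The bound on $\|\hat d\|$ uses one only on the segment $[x,y]$, so $\{\hat d_k\}$ is bounded too.

For one LM step, it is known that a sufficiently large multiple of $\|F\|$ as damping parameter guarantees descent; see Marumo, Okuno and Takeda [10]. On the parabola, $\hat d$ may be much longer than $d$ when $\mu$ is small. The next theorem nevertheless gives the exact range of descent. Define
$$\omega(\alpha)=\frac{L(\alpha+\alpha^2)}{2\mu}.$$

**Theorem 2.1.** *Let Assumption 2.1 hold. If $0<\alpha\le1$ and $\omega(\alpha)\le1$, then*
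$$\|F(x+\alpha d+\alpha^2\hat d)\|\le\psi-\frac{(1-\omega(\alpha))\,\alpha\Delta}{4\psi}.\tag{2.3}$$
*If $\omega(\alpha)>1$, the step increases the residual of $F(x)=1+\frac L2x^2$ at every sufficiently small $x\ne0$.*

*Proof.* Write $\omega=\omega(\alpha)$, $\tau=\alpha+\alpha^2$ and $\kappa=1-\tau/2$, so that $1-\alpha\le\kappa\le1$. Put
$$D=Jd,\qquad v=d-\hat d,\qquad s=\alpha d+\alpha^2\hat d=\tau d-\alpha^2v,$$
$$B=(1+\alpha)D,\qquad T=\alpha(D+R),\qquad U=\alpha^{-1}Js=B-\alpha Jv .$$
Since $Mv=J^T(D+R)$, we have
$$\alpha\lambda v=J^T(T-B+U).\tag{2.4}$$

We estimate
$$Q=g^Ts+\tfrac12\|Js\|^2+\frac\lambda\tau\|s\|^2 .$$
From $g=-Md$ we get $g^Ts=-\alpha D^TU-\lambda d^Ts$. By (2.4),
$$\frac\lambda\tau\|s\|^2-\lambda d^Ts=-\frac{\alpha^2\lambda}{\tau}s^Tv=-\frac{\alpha}{1+\alpha}U^T(T-B+U).$$
The terms containing $D^TU$ cancel, and so
$$Q=-\frac\alpha{1+\alpha}\big(\kappa\|U\|^2+U^TT\big).\tag{2.5}$$

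The following identity holds for arbitrary vectors $U,B,T$, as one checks by expanding in $U$:
$$\begin{aligned}(1+\kappa)\big(\kappa\|U\|^2+U^TT\big)={}&\|(1+\kappa)U-B+T\|^2+(1+\kappa)(B-U)^T(T-B+U)\\&+(B-T)^T(\kappa B+T).\end{aligned}\tag{2.6}$$
By (2.4), $(B-U)^T(T-B+U)=\alpha^2\lambda\|v\|^2$. The last term of (2.6) equals
$$\|D\|^2-\alpha^2\|R\|^2+\big(\kappa(1+\alpha)+\alpha-1\big)D^T(D-\alpha R).$$
The coefficient in parentheses is nonnegative, and $\alpha\|R\|\le\omega\|D\|$ by (2.1). Hence this term is at least $(1-\omega)\|D\|^2$. Since $(1+\alpha)(1+\kappa)\le4$, (2.5) and (2.6) give
$$Q\le-\frac\lambda\tau\|\alpha^2v\|^2-\frac\alpha4(1-\omega)\|D\|^2 .$$

Now use
$$\|F(x+s)\|\le\|F+Js\|+\tfrac L2\|s\|^2,\qquad 2\psi\|F+Js\|\le\psi^2+\|F+Js\|^2,\qquad \tfrac L2\psi=\frac{\omega\lambda}\tau .$$
They yield
$$\psi\big(\|F(x+s)\|-\psi\big)\le Q-(1-\omega)\frac\lambda\tau\|s\|^2\le-(1-\omega)\Big[\frac\alpha4\|D\|^2+\frac\lambda\tau\big(\|s\|^2+\|\alpha^2v\|^2\big)\Big].$$
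Because $s+\alpha^2v=\tau d$, we have $\|s\|^2+\|\alpha^2v\|^2\ge\frac12\tau^2\|d\|^2$. The bracket is therefore at least $\alpha\Delta/4$, which proves (2.3).

For $F(x)=1+\frac L2x^2$, both $d$ and $\hat d$ equal $-(L/\mu+o(1))x$ as $x\to0$. Thus
$$x+\alpha d+\alpha^2\hat d=(1-2\omega(\alpha)+o(1))\,x,\tag{2.7}$$
and the last assertion follows. □

**Lemma 2.2.** *Let Assumption 2.1 hold and put $\Sigma_k=\sigma_1\|d_k\|^2+\sigma_2\|\hat d_k\|^2+\sigma_3\psi_k^2$. Then*
$$\alpha_k\ge r\min\Big\{1,\ \frac\mu{2L},\ \max\Big\{\frac{\Delta_k}{8\Sigma_k},\ \psi_k\sqrt{\frac{\epsilon_k}{\Sigma_k}}\Big\}\Big\}.$$

*Proof.* Let $\alpha>0$ be at most the displayed minimum. Then $\omega(\alpha)\le1/2$, so by (2.3) the squared residual decreases by at least $\alpha\Delta_k/8$. Also $\alpha^2\Sigma_k\le\alpha\Delta_k/8+\epsilon_k\psi_k^2$. Hence every such $\alpha$ satisfies (1.3). □

## 3 Global convergence

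Define
$$\alpha_*=\min\{r^i:\ i\ge0,\ \omega(r^i)\ge1\},\qquad \epsilon_*=\sigma_3\alpha_*^2 .\tag{3.1}$$
If $\mu>L$, the set is empty and we put $\alpha_*=\epsilon_*=\infty$.

Steps shorter than $\alpha_*$ decrease the residual by Theorem 2.1. For the other steps, the residual term outweighs any relaxation below $\epsilon_*$. This gives the next lemma.

**Lemma 3.1.** *Let Assumption 2.1 hold and let $0<\bar\epsilon<\epsilon_*$. There is $c_1>0$, depending only on $\bar\epsilon$, $L$ and the constants in Step 1, such that*
$$\psi_k^2-\psi_{k+1}^2\ge c_1\alpha_k\Delta_k\tag{3.2}$$
*for every $k$ with $\epsilon_k\le\bar\epsilon$.*

*Proof.* Recall that $\alpha_k\Delta_k\le\psi_k^2$. If (1.2) holds, the left side of (3.2) is at least $(1-\rho^2)\psi_k^2$. If Step 4 returns $\alpha_k\ge\alpha_*$, it is at least $(\epsilon_*-\bar\epsilon)\psi_k^2$ by (1.3). In the remaining case, $\omega(\alpha_k)\le\omega_0:=\omega(\min\{1,r\alpha_*\})<1$, and (2.3) gives the lower bound $(1-\omega_0)\alpha_k\Delta_k/4$. □

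We say that a run has *property (D)* if $\{\epsilon_k\}$ is bounded and, for some $c_1>0$, (3.2) fails for only finitely many $k$. By Lemma 3.1, the condition
$$\limsup_{k\to\infty}\epsilon_k<\epsilon_*\tag{3.3}$$
implies (D).

**Theorem 3.1.** *Let Assumption 2.1 hold, together with (3.3) or, more generally, (D). Then $\{\psi_k\}$ is eventually strictly decreasing, and*
$$\sum_{k=0}^\infty\big(\|g_k\|^4+\sqrt{\epsilon_k}\,\|g_k\|^2\big)\le C.\tag{3.4}$$
*In particular, $J_k^TF_k\to0$. The constant $C$ depends only on $L$, $L_0$, $\psi_0$, $c_1$, $\sup\epsilon_k$, the constants in Step 1 and a bound $k_0$ on the number of failures of (3.2).*

*Proof.* The first assertion follows from (3.2), since $\Delta_k>0$.

Every iteration satisfies $\psi_{k+1}^2\le(1+\epsilon_k)\psi_k^2$. Hence $\psi_k\le\Psi:=(1+\sup\epsilon_j)^{k_0/2}\psi_0$. By Lemma 2.1, the sequences $\{\Sigma_k\}$ and $\{g_k\}$ are bounded. Also $\Delta_k\ge\|g_k\|^2/(L_0^2+\mu\Psi)$. Lemma 2.2 now gives
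$$\alpha_k\ge c\min\big\{1,\ \|g_k\|^2+\psi_k\sqrt{\epsilon_k}\big\}\ge c\,\psi_k\big(\|g_k\|^2+\sqrt{\epsilon_k}\big),$$
where the last step uses the boundedness of $\psi_k$, $g_k$ and $\epsilon_k$. Whenever (3.2) holds, it follows that
$$\psi_k-\psi_{k+1}\ge\frac{c_1\alpha_k\Delta_k}{2\psi_k}\ge c\big(\|g_k\|^4+\sqrt{\epsilon_k}\,\|g_k\|^2\big).$$
The sum of the left sides over these $k$ is at most $(k_0+1)\Psi$. Each of the at most $k_0$ other terms of (3.4) is bounded by a constant. □

To prove that the iterates converge we need a gradient inequality. The classical one is not directly applicable near a singular zero, where the condition number of $M_k$ may be unbounded. We adapt to the metric $M/\lambda$ the argument by which Kurdyka [7] derived gradient inequalities from a curve of minimal slope.

We use two standard facts about globally subanalytic sets, that is, sets definable in the structure $\mathbb R_{\rm an}$ [3, 16]. A definable family of nonempty sets has a definable selection. A bounded definable function of $t>0$ is, for small $t$, a convergent power series in $t^{1/q}$ for some positive integer $q$.

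**Lemma 3.2.** *Let $F$ be real analytic and let $x^*\in\mathbb R^n$. There are $c>0$, $\theta\in(0,1)$ and a neighbourhood $V$ of $x^*$ such that*
$$\chi(x):=\sqrt{\lambda(x)\Delta(x)}\ge c\big(\|F(x)\|^2-\|F(x^*)\|^2\big)^\theta$$
*for all $x\in V$ with $\|F(x)\|>\|F(x^*)\|$.*

*Proof.* If $F(x^*)\ne0$, then $\chi\ge c\|g\|$ near $x^*$. The claim is then the Łojasiewicz gradient inequality [9] for $\|F\|^2$.

Let $F(x^*)=0$ and $F\not\equiv0$. For small $t>0$, the set $\{x:\|x-x^*\|\le1,\ \|F(x)\|=t\}$ is nonempty and compact, and $\chi$ is continuous on it. Choose a minimizer $\gamma(t)$ of $\chi$ on this set, definably in $t$. For small $t$, $\gamma$ is a convergent power series in $t^{1/q}$, and we may take $q\ge2$. Thus $\|\gamma'(t)\|\le Ct^{1/q-1}$.

The curve $F(\gamma(t))$ is also such a series. Its norm is $t$, so it has no term of exponent less than one. Hence $\|J(\gamma)\gamma'\|\le C$.

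Differentiating $\|F(\gamma(t))\|^2=t^2$ gives $g^T\gamma'=t$. By the Cauchy-Schwarz inequality,
$$t^2\le\Delta\cdot\gamma'^TM\gamma'=\chi(\gamma)^2\Big(\|\gamma'\|^2+\frac{\|J\gamma'\|^2}{\mu t}\Big)\le C\chi(\gamma)^2\,t^{2/q-2}.$$
So $\chi(\gamma(t))\ge ct^{2-1/q}$. Since $\gamma(t)$ is a minimizer, the claim holds with $\theta=1-1/(2q)$. □

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $F$ is real analytic and that $\{x_k\}$ has an accumulation point $x^*$. Then $\sum\|x_{k+1}-x_k\|<\infty$, $x_k\to x^*$ and $J(x^*)^TF(x^*)=0$.*

*Proof.* For large $k$, the numbers $h_k=\psi_k^2-\|F(x^*)\|^2$ decrease strictly to zero. By (2.2),
$$\|x_{k+1}-x_k\|\le C\alpha_k\|d_k\|\le C\alpha_k\sqrt{\Delta_k/\lambda_k}.$$
Hence (3.2) gives $h_k-h_{k+1}\ge c\,\chi(x_k)\|x_{k+1}-x_k\|$.

The rest is the standard argument of [1]. If $k$ is large and $x_k\in V$, concavity and Lemma 3.2 yield
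$$h_k^{1-\theta}-h_{k+1}^{1-\theta}\ge(1-\theta)h_k^{-\theta}(h_k-h_{k+1})\ge c\|x_{k+1}-x_k\| .$$
Choose a large $l$ such that $V$ contains the closed ball about $x_l$ of radius $h_l^{1-\theta}/c$. By induction, all later iterates lie in this ball and their path has length at most $h_l^{1-\theta}/c$. So the sequence converges, necessarily to $x^*$. Stationarity follows from Theorem 3.1. □

Together with Remark 2.1, this gives a statement that involves no Lipschitz constant.

**Corollary 3.1.** *If $F$ is real analytic and $\epsilon_k\to0$, however slowly, then every bounded sequence generated by Algorithm 1.1 converges to a stationary point of $\|F\|^2$.*

If the limit is a zero at which the local error bound holds, then (1.2) is eventually always satisfied and the convergence is cubic [17, Lemma 3.5 and Theorem 3.1]. That analysis does not involve $\epsilon_k$.

We now show that the threshold is sharp.

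**Theorem 3.3.** *Suppose that $\alpha_*<\infty$, $\omega(\alpha_*)>1$ and $\liminf\epsilon_k>\epsilon_*$. Let $F(x)=1+\frac L2x^2$ on $\mathbb R$. For all but countably many $x_0$, the sequence $\{x_k\}$ is infinite, bounded and divergent, and $g_k\not\to0$.*

*Proof.* Here $d=-tx$ with $t=LF/(L^2x^2+\mu F)$, and $\hat d=d\,F(y)/F(x)$. As $|x|\to\infty$ we have $t\to L/(2L+\mu)<1/2$. So for large $|x|$ every trial point lies strictly between $0$ and $x$. Trial points are bounded when $x$ is bounded. Hence $\{x_k\}$ is bounded and Assumption 2.1 holds.

The same observation shows that the countably many rational maps $x\mapsto x+r^id+r^{2i}\hat d$ are nonconstant. Thus only countably many starting points lead to $x_k=0$ for some $k$. We exclude them.

Suppose that $x_k\to\bar x\ne0$. By Lemma 2.2, $\alpha_k$ is bounded away from zero. Since $d_k$ and $\hat d_k$ have the same sign, $|x_{k+1}-x_k|\ge\alpha_k|d_k|\ge c$, a contradiction.

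Suppose that $x_k\to0$. Since $\liminf\epsilon_k>\sigma_3\alpha_*^2$, the step $\alpha_*$ satisfies (1.3) for large $k$. Hence $\alpha_k\ge\alpha_*$, and (2.7) gives $|x_{k+1}|>|x_k|$ for all large $k$. This is again a contradiction.

Finally, $|g_k|\ge L|x_k|$, so $g_k\not\to0$. □

## 4 Worst-case complexity

For $N\ge1$ put
$$S_N=\sqrt N+\sum_{k=0}^{N-1}\sqrt{\epsilon_k}.$$

**Theorem 4.1.** *Fix the constants in Step 1, positive numbers $L$, $L_0$, $\psi_0$, and a sequence $\{\epsilon_k\}$ satisfying (3.3). There are $c,C>0$ such that the following hold for all $N\ge1$.*

*(i) Every run that satisfies Assumption 2.1 and has $\|F_0\|=\psi_0$ obeys*
$$\min_{k<N}\|g_k\|^2\le C/S_N .$$

*(ii) There is such a run, for a linear equation in one variable, with*
$$\min_{k<N}\|g_k\|^2\ge c/S_N .$$

*Proof.* (i) Let $G=\min_{k<N}\|g_k\|^2$. By (3.4), $NG^2\le C$ and $G\sum_{k<N}\sqrt{\epsilon_k}\le C$. Hence $GS_N\le\sqrt C+C$.

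(ii) Choose $c_0>0$ so small that
$$c_0<1-\sqrt\rho,\qquad \mu\psi_0c_0\le2L_0^2,\qquad \frac{4c_0^2}{\sigma_3}+\frac{c_0}{\sqrt{\sigma_3}}\le\frac14 .$$
Take $F(x)=\psi_0-ax$ with $a^2=\mu\psi_0c_0/(2S_N)$, and $x_0=0$.

If $F_k>0$, put $\theta_k=a^2/(a^2+\mu F_k)$. The value of $F$ at the trial point is $(1-t)F_k$, where
$$t=\alpha\theta_k+\alpha^2\theta_k(1-\theta_k),\qquad 0<t<1,\qquad t\le2\alpha\theta_k .$$
So $\{F_k\}$ is positive and decreasing.

Suppose that $F_j\ge\psi_0/2$ for all $j\le k$, where $k<N$. Then $\theta_j\le c_0/S_N$, so $(1-\theta_j)^2>\rho$ and (1.2) fails. From (1.3) we get $\sigma_3\alpha_j^2\le\epsilon_j+4\alpha_j\theta_j$, and therefore
$$\alpha_j\le\frac{4\theta_j}{\sigma_3}+\sqrt{\frac{\epsilon_j}{\sigma_3}} .$$
Consequently,
$$\psi_0-F_{k+1}\le2\psi_0\sum_{j\le k}\alpha_j\theta_j\le2\psi_0\Big(\frac{4c_0^2}{\sigma_3}+\frac{c_0}{\sqrt{\sigma_3}}\Big)\le\frac{\psi_0}2 .$$
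By induction, $F_k\ge\psi_0/2$ for $k\le N$. Thus $g_k^2=a^2F_k^2\ge\mu\psi_0^3c_0/(8S_N)$. □

Consider the worst-case number of iterations needed to reach $\|J_k^TF_k\|\le\delta$. If $\sum\epsilon_k<\infty$, then $S_N=O(\sqrt N)$ by the Cauchy-Schwarz inequality. Theorem 4.1 therefore gives the following exact orders as $\delta\to0$.

| Choice of $\epsilon_k$ | Worst-case number of iterations |
|---|---|
| any summable sequence | $\Theta(\delta^{-4})$ |
| $(k+1)^{-p}$ with $0<p\le1$ | $\Theta(\delta^{-4/(2-p)})$ |
| a constant in $(0,\epsilon_*)$ | $\Theta(\delta^{-2})$ |

The last choice depends on $L$, but this dependence can be removed. Start from any $\epsilon_0>0$ and put
$$\epsilon_{k+1}=\begin{cases}\epsilon_k,&\text{if }\psi_k^2-\psi_{k+1}^2\ge\epsilon_k\alpha_k\Delta_k,\\ \epsilon_k/2,&\text{otherwise.}\end{cases}\tag{4.1}$$
Since $\Delta_k=-g_k^Td_k$, this rule needs no additional evaluations.

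**Corollary 4.1.** *Let Assumption 2.1 hold and let $\epsilon_k$ be given by (4.1). Then $\sum\|J_k^TF_k\|^2<\infty$, and accuracy $\delta$ is reached in $O(\delta^{-2})$ iterations. If $F$ is real analytic and $\{x_k\}$ has an accumulation point, then $\{x_k\}$ converges.*

*Proof.* Fix $\bar\epsilon\in(0,\epsilon_*)$, take $c_1$ from Lemma 3.1, and put $\underline\epsilon=\min\{\epsilon_0,\bar\epsilon,c_1\}$. By that lemma, no halving occurs once $\epsilon_k\le\underline\epsilon$. So $\epsilon_k>\underline\epsilon/2$ for all $k$, and there are at most $1+\log_2(\epsilon_0/\underline\epsilon)$ halvings. All other iterations satisfy (3.2) with the constant $\underline\epsilon/2$. Hence (D) holds, and Theorems 3.1 and 3.2 apply. □

## 5 Divergence without the residual term

The lower bound in Theorem 4.1 comes from the residual term. It is therefore tempting to keep $\{\epsilon_k\}$ summable and set $\sigma_3=0$. We show that this can destroy the convergence of the iterates.

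The mechanism comes from the parabola. Long and short steps cross a curve of minimizers at different angles. If long steps always start on one side and short steps on the other, the oscillation allowed by $\epsilon_k$ turns into a drift along the curve.

**Theorem 5.1.** *Let $\sigma_3=0$ and $0<r\le1/2$, and let $\mu,\sigma_1,\sigma_2>0$ and $\rho\in(0,1)$ be arbitrary. There is a polynomial map $F:\mathbb R^3\to\mathbb R^3$ of degree four, with a circular cylinder $Z$ of local minimizers of $\|F\|$, that has the following property. Suppose that*
$$\epsilon_k\to0,\qquad \epsilon_{k+1}/\epsilon_k\to1,\qquad\sum\sqrt{\epsilon_k}=\infty .$$
*Then for every $x_0\notin Z$ sufficiently close to $Z$, the sequence $\{x_k\}$ is bounded and its accumulation points form a whole circle.*

*Proof.* **The system.** Write $x=(\zeta,\xi)\in\mathbb C\times\mathbb R$ and $w=|\zeta|^2-1$. For positive constants $a_1,a_2,a_3$, chosen below, let
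$$F(x)=\Big(a_1\zeta\big(1-\tfrac{1-i}2w\big),\ a_2+a_3w^2\Big)\in\mathbb C\times\mathbb R,\qquad Z=\{|\zeta|=1\}.$$
Since $F$ does not depend on $\xi$, this coordinate never changes and we ignore it.

Write $\zeta=(1+u)e^{i\vartheta}$, and let $e_u,e_\vartheta$ be the radial and tangential unit vectors. All $O$-terms below are uniform in $\vartheta$ and $\alpha\in(0,1]$. The squared modulus of the first component of $F$ is $a_1^2(1-w^2/2+w^3/2)$. Therefore
$$\|F\|^2=\psi_*^2+hu^2+O(u^3),\qquad g=\big(hu+O(u^2)\big)e_u,$$
where $\psi_*^2=a_1^2+a_2^2$ and $h=8a_2a_3-2a_1^2$. We shall have $h>0$.

On $Z$ we have $Je_u=Je_\vartheta=(ia_1e^{i\vartheta},0)$. Thus $J^TJ=2a_1^2\Pi$ there, where $\Pi$ is the orthogonal projection onto the span of $e_u+e_\vartheta$. Put
$$\lambda_*=\mu\psi_*,\qquad \nu=\frac{\lambda_*}{\lambda_*+2a_1^2},\qquad K=\frac h{\lambda_*},\qquad v_j=\frac{1+\nu^j}2e_u-\frac{1-\nu^j}2e_\vartheta .$$
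Then $\lambda M^{-1}=I-(1-\nu)\Pi+O(u)$. By (1.1) and the identity in (2.2),
$$d=-Kuv_1+O(u^2),\qquad \hat d=-Kuv_2+O(u^2).$$
The trial point with step $\alpha$ therefore has the coordinates
$$u^+=m(\alpha)u+O(u^2),\qquad \vartheta^+=\vartheta+(1-m(\alpha))\gamma(\alpha)u+O(u^2),\tag{5.1}$$
where
$$m(\alpha)=1-\frac K2\big(\alpha(1+\nu)+\alpha^2(1+\nu^2)\big),\qquad \gamma(\alpha)=\frac{1-\nu+\alpha(1-\nu^2)}{1+\nu+\alpha(1+\nu^2)} .$$
For $0<\nu<1$ the function $\gamma$ is strictly increasing, since $(1+\nu)^2>1+\nu^2$.

For small $|u|$ the test (1.2) fails, because the ratio of the residuals is close to one. The test (1.3) takes the form
$$\big(q(\alpha)+O(u)\big)u^2\le\eta_k^2,\qquad \eta_k=\psi_*\sqrt{\epsilon_k/h},\tag{5.2}$$
where
$$q(\alpha)=m(\alpha)^2-1+W\alpha^2,\qquad W=\frac K{\lambda_*}\big(\sigma_1\|v_1\|^2+\sigma_2\|v_2\|^2\big).$$

**Choice of constants.** Any $K,W>0$ can be realized with any $\nu<1$ sufficiently close to one. Indeed, the formula for $W$ determines $\lambda_*$, which has a positive limit as $\nu\to1$. Then $a_1^2=\lambda_*(1-\nu)/(2\nu)$ tends to zero, so $a_2^2=\lambda_*^2/\mu^2-a_1^2$ is positive. Finally, $h=K\lambda_*$ determines $a_3$.

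Write $m_i=m(r^i)$ and $q_i=q(r^i)$. We claim that the constants can be chosen so that
$$m_0<-1<m_1<0,\qquad m_0m_1>1,\qquad q_0,q_1>0,\qquad |m_1|<\sqrt{q_1/q_0}<m_2 .\tag{5.3}$$
The inequalities are strict, so it suffices to satisfy them at $\nu=1$, where $m(\alpha)=1-K(\alpha+\alpha^2)$. Since $r\le1/2$, we can choose
$$\frac{r+r^2}2<b<\min\Big\{r,\frac7{17}\Big\},\qquad K=\frac{1+b}{r+r^2}.$$
Then $m_1=-b$ and $m_0m_1=2b(1+b)/(r+r^2)-b>1$. In particular $m_0<-1$, and so $q_0>0$. Moreover,
$$m_2=1-(1+b)\frac{r(1+r^2)}{1+r}\ge1-\frac5{12}(1+b)>b .$$
As $W$ goes from $0$ to $\infty$, the ratio $q_1/q_0$ moves continuously from a negative value towards $r^2>b^2$. So some $W$ gives $b^2<q_1/q_0<m_2^2$. This proves (5.3), and $F$ is now fixed.

**The pattern of step sizes.** Since $q(\alpha)<0$ for small $\alpha>0$, there is $j\ge2$ such that $\alpha_k\in\{1,r,\dots,r^j\}$ whenever $|u_k|$ is small. Call an iteration of type A if $\alpha_k=1$, of type B if $\alpha_k=r$, and of type C otherwise. For type C we have $m_2\le m(\alpha_k)\le m_j<1$.

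Put $t_k=|u_k|/\eta_k$ and $T_i=q_i^{-1/2}$ for $i=0,1$. By (5.3), $|m_1|T_1<T_0<m_2T_1$. Fix $\beta>0$ so small that $(1+\beta)m_j<1<(1-\beta)|m_0|$ and
$$(1+\beta)^2|m_1|T_1\le(1-\beta)T_0,\qquad (1-\beta)^3m_0m_1\ge1+\beta,\qquad(1-\beta)^2m_2T_1\ge(1+\beta)T_0 .\tag{5.4}$$
By (5.1), (5.2) and $\eta_{k+1}/\eta_k\to1$, there are $u_*>0$ and $k_*$ such that $0<|u_k|\le u_*$ implies $g_k\neq0$ and the following statements.

- For $i=0,1$, the step $r^i$ satisfies (1.3) if $t_k\le(1-\beta)T_i$, and violates it if $t_k\ge(1+\beta)T_i$.
- The ratio $u_{k+1}/(m(\alpha_k)u_k)$ lies in $[1-\beta,1+\beta]$.
- If $k\ge k_*$, the ratio $t_{k+1}/(|m(\alpha_k)|t_k)$ lies in $[1-\beta,1+\beta]$.

Enlarge $k_*$ so that $(1+\beta)^2|m_0|T_0\eta_k\le u_*$ for $k\ge k_*$. If $u_0\ne0$ is small enough, the iterations $k\le k_*$ are of type A and satisfy $|u_k|\le u_*$.

Types B and C contract $|u_k|$, and type A requires $t_k<(1+\beta)T_0$. By induction, for all $k\ge k_*$,
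$$0<|u_{k+1}|\le\max\big\{(1+\beta)m_j|u_k|,\ (1+\beta)^2|m_0|T_0\eta_k\big\}\le u_* .$$
Hence the run is infinite and bounded, and $u_k\to0$. Since type A expands $|u_k|$, there is a first iteration $k_1>k_*$ that is not of type A.

For $k\ge k_1$, the three inequalities in (5.4) give three rules.

1. If iteration $k$ is of type B, then $t_k<(1+\beta)T_1$. Hence $t_{k+1}\le(1-\beta)T_0$, and iteration $k+1$ is of type A.
2. In the same case $t_k>(1-\beta)T_0$. Hence $t_{k+2}\ge(1+\beta)T_0$, and iteration $k+2$ is not of type A.
3. If iteration $k$ is of type C, then $t_k>(1-\beta)T_1$. Hence $t_{k+1}\ge(1+\beta)T_0$, and iteration $k+1$ is not of type A.

From $k_1$ on, the run therefore splits into blocks of the forms C and BA. Type C preserves the sign of $u$, while types A and B reverse it. So $u_k$ has the same sign at the start of every block. At each such index, $|u_k|\ge(1-\beta)T_0\eta_k$.

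**The drift.** Regard $\vartheta_k$ as a real number updated by (5.1), and put $z_k=\vartheta_k+\gamma(1)u_k$. Then
$$z_{k+1}-z_k=-(1-m(\alpha_k))\big(\gamma(1)-\gamma(\alpha_k)\big)u_k+O(u_k^2).$$
The coefficient of $u_k$ vanishes for type A, and is at most $-c<0$ for types B and C. Thus all sufficiently late blocks move $z$ in the same direction. A block starting at $k$ moves it by at least $c\sqrt{\epsilon_k}$.

Blocks have length at most two and $\epsilon_{k+1}/\epsilon_k\to1$, so the sum of these amounts diverges. Hence $\vartheta_k\to+\infty$ or $\vartheta_k\to-\infty$. Since $\vartheta_{k+1}-\vartheta_k\to0$ and $u_k\to0$, the accumulation points form the circle $|\zeta|=1$, $\xi=\xi_0$. □

**Remark 5.1.** (i) The theorem covers $\epsilon_k=(k+1)^{-p}$ for $0<p\le2$, which is the complement of the range $p>2$ in [13, 14]. For summable $\{\epsilon_k\}$ the residuals stay bounded, and hence so do the iterates for this $F$. By Corollary 3.1, any $\sigma_3>0$, however small, then restores convergence.

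(ii) The maps in Theorems 3.3 and 5.1 have no zeros, but the same runs occur for solvable systems. Use $(1+\frac L2(x^2-\xi^2),0)$ in the first case and $(1-\xi^2)F$ in the second, and start with $\xi=0$. The last column of the Jacobian vanishes there, so $\xi$ remains zero.
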